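\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,xspace}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\mcp}{\textsc{SymSub-MCP}\xspace}
\newcommand{\mcmcut}{\textsc{MC-Multiway-Cut}\xspace}

\title{Approximating Symmetric Submodular Partitioning\\ under Several Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\textbf{Abstract:} In matroid-constrained partitioning, one looks for a cheapest partition of a ground set that puts the elements of some basis of a matroid into distinct classes. For symmetric submodular costs, B\'erczi, Chandrasekaran, Kir\'aly and Szabo gave a $(2-2/k)$-approximation, where $k$ is the rank. They also introduced the version with two matroids and solved it on trees. We show that the second matroid costs nothing in the approximation factor: there is a $(2-2/k)$-approximation for every symmetric submodular function, and in particular for every graph. The factor $2$ is optimal, and it cannot be attained for three matroids unless $\mathrm{NP}=\mathrm{RP}$. For any fixed number $q$ of matroids, we determine the best factor up to a constant: it is $\Theta(q)$ for symmetric submodular functions and $\Theta(\log q)$ for graphs. Our algorithms replace the Gomory-Hu tree by a matroid on the family of all cuts. Although this family is exponentially large, we solve weighted matroid intersection on it in polynomial time.
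\end{quote}

\begin{quote}
\textbf{Keywords:} Approximation algorithms, Matroid intersection, Multiway cut, Submodular partitioning
\end{quote}

\section{Introduction}

Several classical graph partitioning problems differ only in the freedom to choose which vertices get separated. In \emph{Multiway Cut}, $k$ prescribed terminals must end up in distinct classes. In \emph{$k$-Cut}, any $k$ vertices will do, and in \emph{Steiner $k$-Cut} they have to come from a given set. All three admit a $(2-2/k)$-approximation~\cite{DJPSY,SV,CGN}. This guarantee extends from graph cut functions to functions $f\colon 2^V\to\mathbb{R}$ that are \emph{submodular}, meaning $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$, and \emph{symmetric}, meaning $f(A)=f(V\setminus A)$~\cite{ZNI}. We always take $f(\emptyset)=0$. Already for partitioning into $k$ nonempty classes, a factor $2-\varepsilon$ is impossible with polynomially many queries to $f$~\cite{Santiago}, and on graphs it is NP-hard under the Small Set Expansion Hypothesis~\cite{Manurangsi}.

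B\'erczi, Chandrasekaran, Kir\'aly and Szabo~\cite{BCKS} unified these problems by letting the admissible terminal sets be the bases of a matroid. On a tree, they proved that the edge sets whose removal leaves components with an independent transversal form a matroid. Applied to the Gomory-Hu tree of $f$, this gives a $(2-2/k)$-approximation. They also introduced \textsc{Double} \mcmcut, in which one partition has to separate a basis of each of two matroids, and solved it on trees. For general graphs, serving the matroids one after the other gives the factor $4-4/k$. Solving the problem on a Gomory-Hu tree can be just as bad (Remark~\ref{rem:gh}), because the tree may miss the cuts that are useful for both matroids.

Simultaneous separation requirements have been studied on graphs for special matroids. If each of $q$ matroids has a single basis, we get a multicut problem whose demand graph is a union of $q$ cliques. For fixed $q$, it has a $2$-approximation by a theorem of Chekuri and Madan~\cite{CM}. If each matroid is uniform on its non-loop elements, we get the \emph{Requirement Cut} problem of Nagarajan and Ravi~\cite{NR}, for which Gupta, Nagarajan and Ravi~\cite{GNR} gave an $O(\log t\log q)$-approximation, where $t$ is the number of terminals. Both results rely on rounding metric relaxations on the graph. The aim of this work is to determine how approximability depends on the number of constraints when the matroids and the symmetric submodular function are arbitrary.

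\subsection{Results}

We say that a partition \emph{separates} a set $B$ if no class contains two elements of $B$. We study the following problem.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
$q$-\mcp\\[0.4ex]
\textbf{Input:} A value oracle for a symmetric submodular function $f$ on $V$, and independence oracles for matroids $\cM_1,\dots,\cM_q$ on $V$ with ranks between $1$ and $k$.\\[0.4ex]
\textbf{Goal:} Find a solution to
\[\min\Big\{\sum_{X\in\cP}f(X)\colon \cP\text{ is a partition of $V$ that separates a basis of $\cM_j$ for each }j\in[q]\Big\}.\]
\end{minipage}}
\end{center}

When $f$ is the cut function of an edge-weighted graph, we call the problem $q$-\mcmcut. For $q\le 2$, surplus classes can be merged at no cost (Lemma~\ref{lem:merge}), so these problems include the ones of~\cite{BCKS}, which ask for exactly $k$ classes. Our main result is that two matroids can be handled as well as one.

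\begin{thm}\label{thm:two}
There is a deterministic polynomial-time $(2-2/k)$-approximation algorithm for $2$-\mcp, and hence for \textsc{Double} \mcmcut on arbitrary graphs.
\end{thm}

The proof has three steps. First, we associate with a matroid on $V$ a \emph{separation matroid} on $2^V$, in which a partition is spanning exactly when it separates a basis. Second, we compute a cheapest family of sets that is spanning in two separation matroids. This is possible because $O(|V|^4)$ sets, depending only on $f$, always contain an optimal family. The sets found may cross arbitrarily. In the third step we turn them into a partition, using each set to split at most one class per matroid. Symmetry implies that two splits along a set $S$ together cost at most $2f(S)$, which is the usual bound for a single split.

The constant $2$ is optimal by the lower bounds quoted above. The number of matroids is optimal as well.

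\begin{thm}\label{thm:three}
There is an $\varepsilon_0>0$ such that $3$-\mcp has no polynomial-time $(2+\varepsilon_0)$-approximation algorithm, even a randomized one, unless $\mathrm{NP}=\mathrm{RP}$.
\end{thm}

For more matroids, one can apply Theorem~\ref{thm:two} to them in pairs. This is best possible up to a constant factor, even if the exponent of the running time may depend on $q$.

\begin{thm}\label{thm:many}
There is a $\lceil q/2\rceil(2-2/k)$-approximation algorithm for $q$-\mcp that runs in time polynomial in $|V|$ and $q$. Conversely, there is a $c>0$ such that for every sufficiently large fixed $q$, the problem is NP-hard to approximate within $cq$, even for partition matroids.
\end{thm}

On graphs, an edge that has been cut serves all constraints at once. Here the separation matroids give an exponentially better dependence on $q$. We write $H_q=1+1/2+\dots+1/q$.

\begin{thm}\label{thm:graphs}
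For every fixed $q$, there is a polynomial-time $2H_q$-approximation algorithm for $q$-\mcmcut. For every sufficiently large fixed $q$, the problem is NP-hard to approximate within $(1/2-o(1))\ln q$.
\end{thm}

Table~\ref{tab} collects these bounds. We do not determine the exact constants for $q\ge3$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Function & Matroids & Approximation & Hardness\\
\hline
Symmetric & $q=1$ & $2-2/k$ \cite{BCKS} & $2-\varepsilon$ \cite{Santiago}\\
Symmetric & $q=2$ & $2-2/k$ (Thm.~\ref{thm:two}) & $2-\varepsilon$ \cite{Santiago}\\
Symmetric & $q=3$ & $4-4/k$ (Thm.~\ref{thm:many}) & $2+\varepsilon_0$ (Thm.~\ref{thm:three})\\
Symmetric & fixed $q$ & $q+1$ (Thm.~\ref{thm:many}) & $\Omega(q)$ (Thm.~\ref{thm:many})\\
Graph cut & fixed $q$ & $2H_q$ (Thm.~\ref{thm:graphs}) & $\Omega(\log q)$ (Thm.~\ref{thm:graphs})\\
\hline
\end{tabular}
\caption{Approximability of partitioning under $q$ matroid constraints.}
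\label{tab}
\end{table}

\section{Preliminaries}

\paragraph{Notation.} Let $n=|V|$ and $[q]=\{1,\dots,q\}$, and let $\opt$ denote the optimum value. Adding and removing a single element are written as $X+e$ and $X-e$. For a family $\cF\subseteq2^V$ we put $f(\cF)=\sum_{S\in\cF}f(S)$. We identify the subsets of $V$ with the vectors of $\bF_2^V$, so that a disjoint union is a sum. For $A\subseteq B$, the \emph{interval} $[A,B]$ consists of the sets $S$ with $A\subseteq S\subseteq B$. The cut function of a graph with nonnegative edge weights $w$ is $d_w$.

\paragraph{Submodular functions.} On any interval, a submodular function has a unique inclusionwise minimal minimizer, and it can be found in polynomial time~\cite{Schrijver}. A symmetric submodular function with $f(\emptyset)=0$ is nonnegative, has $f(V)=0$, and satisfies $f(X\cup Y)\le f(X)+f(Y)$. If $r$ is monotone and submodular with $r(\emptyset)=0$, then its \emph{connectivity function} $r(S)+r(V\setminus S)-r(V)$ is symmetric, submodular and at most $r(S)$.

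\paragraph{Matroids.} We refer to~\cite{Schrijver} for the following facts. An integer-valued set function $\rho$ is a matroid rank function if and only if (R1) $\rho(\emptyset)=0$, (R2) $\rho(X)\le\rho(X+e)\le\rho(X)+1$, and (R3) $\rho(X+e)=\rho(X+e')=\rho(X)$ implies $\rho(X+e+e')=\rho(X)$. The \emph{closure} of $X$ is $\{e\colon\rho(X+e)=\rho(X)\}$, and $X$ is \emph{spanning} if its closure is the whole ground set. By Edmonds' theorem, the largest common independent set of two matroids on $V$ with rank functions $r_1,r_2$ has size $\min_{Z\subseteq V}(r_1(V\setminus Z)+r_2(Z))$. A maximum-weight common independent set can be found in polynomial time. Passing to the dual matroids, so can a minimum-weight common spanning set.

A \emph{partition matroid} is given by disjoint nonempty \emph{blocks}. Its bases consist of one element from each block, and the elements outside the blocks are loops. A matroid of rank one imposes no constraint, so instances can be padded with such matroids.

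We also need the following observation, which appears in~\cite{BCKS}.

\begin{lem}\label{lem:merge}
If a partition separates two sets $B_1$ and $B_2$ of size at most $k$, then it has a coarsening with at most $k$ classes that separates both sets and is not more expensive.
\end{lem}
\begin{proof}
While there are more than $k$ classes, some class $X$ misses $B_1$ and some class $Y$ misses $B_2$. If $X\ne Y$, merge them. Otherwise merge $X$ with any other class. Both sets stay separated, and merging does not increase the cost.
\end{proof}

\section{Two Matroids}

This section is devoted to Theorem~\ref{thm:two}. The first two subsections apply to any number of matroids.

\subsection{The Separation Matroid}

Let $\cM$ be a matroid on $V$ with rank function $r$ and $r(V)\ge1$. For $\cF\subseteq2^V$, consider the matrix over $\bF_2$ whose rows are $V$ and the members of $\cF$. Let $\langle\cF\rangle$ be its row space and $\cN_\cF$ be the matroid of its columns. The rank of $Z\subseteq V$ in $\cN_\cF$ is
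\[r_\cF(Z)=\dim\{S\cap Z\colon S\in\langle\cF\rangle\}.\]
We define $\rho(\cF)$ to be one less than the maximum size of a common independent set of $\cM$ and $\cN_\cF$. It can be computed in time polynomial in $n$ and $|\cF|$. By Edmonds' theorem,
\begin{equation}\label{eq:rho}
\rho(\cF)=\min_{Z\subseteq V}h_\cF(Z)-1,\qquad\text{where } h_\cF(Z)=r(V\setminus Z)+r_\cF(Z).
\end{equation}

\begin{lem}\label{lem:matroid}
The function $\rho$ is the rank function of a matroid $\hM$ on the ground set $2^V$. Moreover,
\begin{itemize}
\item[(a)] the closure of every family is a linear subspace of $\bF_2^V$ that contains the vector $V$;
\item[(b)] a partition of $V$ is spanning in $\hM$ if and only if it separates a basis of $\cM$.
\end{itemize}
\end{lem}
\begin{proof}
The matroid $\cN_\emptyset$ is uniform of rank one and $\cM$ has a non-loop, so (R1) holds.

Fix $\cF$ and $S\subseteq V$. For every $Z$, the difference $h_{\cF+S}(Z)-h_\cF(Z)$ is $0$ if $S$ agrees on $Z$ with a member of $\langle\cF\rangle$, and it is $1$ otherwise. This gives (R2). It also shows that $\rho(\cF+S)=\rho(\cF)$ if and only if $S$ agrees with a member of $\langle\cF\rangle$ on some minimizer of $h_\cF$. Since $h_\cF$ is submodular, it has a minimizer $Z_\cF$ contained in all the others. Therefore
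\begin{equation}\label{eq:closure}
\rho(\cF+S)=\rho(\cF)\iff S\cap Z_\cF=S'\cap Z_\cF\text{ for some }S'\in\langle\cF\rangle.
\end{equation}
If $S$ and $T$ both satisfy this condition, then $h_{\cF+S+T}(Z_\cF)=h_\cF(Z_\cF)$, which gives (R3). The sets satisfying~\eqref{eq:closure} form a subspace containing $V$, proving (a).

We always have $\rho(\cF)\le r(V)-1$, with equality for the family of singletons. Thus $\cF$ is spanning if and only if some basis of $\cM$ is independent in $\cN_\cF$. For a partition $\cP$, the independent sets of $\cN_\cP$ are exactly the sets separated by $\cP$, proving (b).
\end{proof}

We call $\hM$ the \emph{separation matroid} of $\cM$.

\begin{remark}
The construction is an instance of Schrijver's induction of matroids through linking systems~\cite{Linking}, followed by the contraction of $V$. Restricting $\hM$ to the fundamental cuts of a tree on $V$ gives the matroid of~\cite[Lemma~7]{BCKS}. Treating multiterminal cut problems through bases of the cut space goes back to Hassin~\cite{Hassin}.
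\end{remark}

\subsection{A Polynomial Family of Cuts}

Let $\cC_q$ consist of the minimal minimizers of $f$ on the intervals $[A,V\setminus B]$, where $A$ and $B$ range over disjoint sets of size at most $q$. This family has at most $(n+1)^{2q}$ members and can be computed in time $n^{O(q)}$. The enumeration and the proof of the next lemma follow N\"agele, Sudakov and Zenklusen~\cite{NSZ}, who extended a method of Goemans and Ramakrishnan~\cite{GR} to congruency constraints. We give the argument in the form needed here.

\begin{lem}\label{lem:enum}
Let $W_1,\dots,W_p$ be subspaces of $\bF_2^V$, where $1\le p\le q$, and let $S_0$ belong to none of them. Then some $S^*\in\cC_q$ belongs to none of them and satisfies $f(S^*)\le f(S_0)$.
\end{lem}
\begin{proof}
For $j\in[p]$, choose a linear functional that vanishes on $W_j$ and equals $1$ on $S_0$. Let $\pi$ be the product of these functionals, a polynomial of degree at most $q$ over $\bF_2$. Among the minimizers of $f$ subject to $\pi(S)=1$, let $S^*$ be inclusionwise minimal. It suffices to show that $S^*\in\cC_q$. We use the following parity statement.

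\medskip\noindent
$(*)$ \emph{Let $\cH$ be a family of subsets of $S^*$ such that every $A\subseteq S^*$ with $|A|\le q$ lies in a member of $\cH$. Then $\pi$ equals $1$ on the intersection of some nonempty subfamily of $\cH$.}
\medskip

To see this, let the empty subfamily have intersection $S^*$, and sum $\pi$ over the intersections of all subfamilies. Each monomial of $\pi$ is the indicator of containing a set $A$ with $|A|\le q$. If $A\not\subseteq S^*$, it contributes nothing. Otherwise it contributes $2^t$, where $t\ge1$ is the number of members containing $A$. So the sum is zero in $\bF_2$. The empty subfamily contributes $\pi(S^*)=1$, and $(*)$ follows.

For $A\subseteq S^*$ with $|A|\le q$, let $T_A$ be the minimal minimizer of $f$ on $[A,S^*]$. Every $X\subseteq S^*$ satisfies
\[f(X\cap T_A)\le f(X)+f(T_A)-f(X\cup T_A)\le f(X).\]
Hence all intersections of the sets $T_A$ have value at most $f(S^*)$. If every $T_A$ were a proper subset of $S^*$, then $(*)$ would contradict the choice of $S^*$. So $T_A=S^*$ for some $A$, that is,
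\begin{equation}\label{eq:below}
f(X)>f(S^*)\quad\text{whenever }A\subseteq X\subsetneq S^*.
\end{equation}

For $B\subseteq V\setminus S^*$ with $|B|\le q$, let $T^B$ minimize $f$ on $[S^*,V\setminus B]$. Every $X\supseteq S^*$ satisfies
\[f(X\cup T^B)\le f(X)+f(T^B)-f(X\cap T^B)\le f(X).\]
Suppose that $f(T^B)<f(S^*)$ for all $B$. Then the union of any nonempty collection of these sets has value less than $f(S^*)$. The function $Y\mapsto\pi(V\setminus Y)$ also has degree at most $q$, so the argument for $(*)$ applies to it and to the subsets $V\setminus T^B$ of $V\setminus S^*$. It shows that $\pi$ equals $1$ on one of these unions, a contradiction. So for some $B$,
\begin{equation}\label{eq:above}
f(X)\ge f(S^*)\quad\text{whenever }S^*\subseteq X\subseteq V\setminus B.
\end{equation}

Finally, let $S\in[A,V\setminus B]$. By submodularity, \eqref{eq:above} and~\eqref{eq:below},
\[f(S)\ge f(S\cap S^*)+f(S\cup S^*)-f(S^*)\ge f(S\cap S^*)\ge f(S^*),\]
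and the last inequality is strict unless $S\supseteq S^*$. Thus $S^*$ is the minimal minimizer on $[A,V\setminus B]$.
\end{proof}

\begin{cor}\label{cor:family}
For any matroids $\cM_1,\dots,\cM_q$ of positive rank, the minimum of $f(\cF)$ over the common spanning families of $\hM_1,\dots,\hM_q$ is attained by a subfamily of $\cC_q$. For $q=2$, a minimizer can be found in polynomial time.
\end{cor}
\begin{proof}
Take a minimizer $\cF$ with as few members outside $\cC_q$ as possible, and suppose that $S_0\in\cF\setminus\cC_q$. Let $J$ be the set of indices $j$ for which $\cF-S_0$ is not spanning in $\hM_j$. Then $J\neq\emptyset$, as otherwise $S_0$ could be deleted. For $j\in J$, the closure $W_j$ of $\cF-S_0$ in $\hM_j$ does not contain $S_0$, and it is a subspace by Lemma~\ref{lem:matroid}(a). Lemma~\ref{lem:enum} gives $S^*\in\cC_q$ outside all these subspaces with $f(S^*)\le f(S_0)$. Then $\cF-S_0+S^*$ is a common spanning family, contradicting the choice of $\cF$.

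For $q=2$, we apply weighted matroid intersection to the restrictions of $\hM_1$ and $\hM_2$ to $\cC_2$. By the first part, these restrictions have full rank.
\end{proof}

\subsection{From Cuts to Partitions}

To \emph{split} a class $X$ along a set $S$ is to replace it by $X\cap S$ and $X\setminus S$, both of which must be nonempty. This increases the cost of the partition by
\[\Delta(X,S)=f(X\cap S)+f(X\setminus S)-f(X).\]
We cannot afford to split every class along every member of a spanning family. For example, if $f$ equals $1$ on all nonempty proper subsets, then $t$ sets of total cost $t$ may produce $2^t$ classes. However, one split per set is enough for one matroid.

\begin{lem}\label{lem:split}
Let $\cF$ be spanning in $\hM$ and let $\cP$ be any partition of $V$. In polynomial time, we can refine $\cP$ to a partition separating a basis of $\cM$ by making at most one split along each member of $\cF$.
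\end{lem}
\begin{proof}
Let $\cF'$ be the family of unprocessed members, initially $\cF$. We maintain that $\cP\cup\cF'$ is spanning. Remove any set $S$ from $\cF'$, and let $W$ be the closure of $\cP\cup\cF'$ afterwards. If $S\in W$, the invariant still holds.

Otherwise, the rank of $W$ is one less than the rank of $\hM$. Since $W$ is a subspace and $S$ is the sum of the sets $X\cap S$ for $X\in\cP$, some class $X$ has $X\cap S\notin W$. As $\emptyset,X\in W$, we can split $X$ along $S$. The set $X$ is the sum of the two new classes, so the new closure contains both $W$ and $X\cap S$. This restores the invariant. When $\cF'$ becomes empty, Lemma~\ref{lem:matroid}(b) applies.
\end{proof}

The bound $\Delta(X,S)\le2f(S)$ underlies the analysis of greedy splitting in~\cite{ZNI,BCKS}. The next lemma shows that it leaves room for a second split.

\begin{lem}\label{lem:twice}
If $X$ and $Y$ are disjoint, then $\Delta(X,S)+\Delta(Y,S)\le2f(S)$ for every $S\subseteq V$.
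\end{lem}
\begin{proof}
If $v\in S\setminus Y$, then submodularity gives
\[\Delta(Y+v,S)-\Delta(Y,S)=\big(f((Y\cap S)+v)-f(Y\cap S)\big)-\big(f(Y+v)-f(Y)\big)\ge0.\]
Since $\Delta(Y,S)=\Delta(Y,V\setminus S)$, adding an element outside $S$ does not decrease $\Delta(Y,S)$ either. We may therefore assume that $Y=V\setminus X$. By symmetry and submodularity,
\[f(X\cap S)+f(Y\setminus S)=f(X\cap S)+f(X\cup S)\le f(X)+f(S).\]
Exchanging $X$ and $Y$ gives $f(Y\cap S)+f(X\setminus S)\le f(Y)+f(S)$. The lemma is the sum of these two inequalities.
\end{proof}

Algorithm~\ref{alg} combines these steps.

\begin{algorithm}[h]
\caption{Approximation algorithm for $2$-\mcp}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A symmetric submodular function $f$ on $V$ and matroids $\cM_1,\cM_2$ of rank at most $k$.
\Statex \textbf{Output:} A partition that separates a basis of each matroid.
\State Compute $\cC_2$.
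\State Find a common spanning family $\cF\subseteq\cC_2$ of $\hM_1$ and $\hM_2$ that minimizes $f(\cF)$.
\State $\cP\gets\{V\}$.
\For{$j=1,2$}
\State Refine $\cP$ by applying Lemma~\ref{lem:split} to $\cM_j$ and $\cF$.
\EndFor
\State Find bases $B_1,B_2$ separated by $\cP$, and merge classes as in Lemma~\ref{lem:merge}.
\State Return $\cP$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Algorithm~\ref{alg} runs in polynomial time by Corollary~\ref{cor:family} and Lemma~\ref{lem:split}; the bases in Line~7 are found by matroid intersection. Its output is feasible, because refining a partition keeps a separated set separated.

By Lemma~\ref{lem:merge}, there is an optimal partition $\cP^*$ with at most $k$ classes. Let $X^*$ be its most expensive class. The partition $\cP^*$ is spanning in both separation matroids. Since $X^*$ is the sum of $V$ and the other classes, so is $\cP^*-X^*$, by Lemma~\ref{lem:matroid}(a). Corollary~\ref{cor:family} now gives
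\begin{equation}\label{eq:lower}
f(\cF)\le f(\cP^*-X^*)\le(1-1/k)\,\opt.
\end{equation}

Each $S\in\cF$ is used for at most two splits. Suppose that it splits a class $X$ and later a class $Y$. By then, every class lies in $X\cap S$, in $X\setminus S$, or in $V\setminus X$. Classes of the first two kinds cannot be split along $S$, so $Y$ is disjoint from $X$. By Lemma~\ref{lem:twice}, the splits along $S$ cost at most $2f(S)$ in total; for a single split, take $Y=\emptyset$. The initial cost is $f(V)=0$ and merging does not increase the cost. Therefore
\[f(\cP)\le2f(\cF)\le(2-2/k)\,\opt.\qedhere\]
\end{proof}

\begin{remark}\label{rem:gh}
The cuts of a Gomory-Hu tree cannot replace $\cC_2$. Arrange $k\ge3$ cliques of even size $N\ge8$ in a cycle, join consecutive cliques by matchings of size $N/2+1$, and use unit weights. All degrees are at most $N+1$, while every cut with at least two vertices on each side has at least $N+2$ edges. So every Gomory-Hu tree is a star. Let the two matroids have unique and disjoint bases, each with one vertex in every clique. The partition into cliques costs $k(N+2)$. An optimal solution on the star isolates $2k-2$ vertices, which costs $(4k-4)N-O(k)$ in the graph even after they are merged in pairs. The ratio tends to $4-4/k$ as $N$ grows.
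\end{remark}

\section{Three Matroids}

We now prove Theorem~\ref{thm:three}. The factor $2$ comes from a hidden set of small value, as in~\cite{SF,Santiago}. With three matroids, it can be multiplied by the gap of $3$-dimensional matching. An instance of that problem is a set of triples $T\subseteq U_1\times U_2\times U_3$, where the $U_j$ are disjoint sets of size $k$. Petrank~\cite{Petrank} showed that for some $\gamma\in(0,1]$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has size at most $(1-\gamma)k$.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Suppose that a polynomial-time algorithm returns a $(2+\gamma/2)$-approximation with probability at least $2/3$. Take a matching instance. We may assume that $k$ is large and that every point lies in a triple. Let $\varepsilon=\gamma/8$, $D=\lceil2^{3/\varepsilon}\rceil$ and $V=T\times[D]$, so that $n\ge4k$. For $j\in[3]$, let $\cM_j$ be the partition matroid with one block for each $u\in U_j$, consisting of all copies of the triples containing $u$. Let $f_0$ be the connectivity function of $r_0(S)=\min\{|S|,2k\}$, that is,
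\[f_0(S)=\min\{|S|,\,n-|S|,\,2k\}.\]
We run the algorithm on this instance, and accept if it returns a feasible partition $\cP$ with $f_0(\cP)<(2+\gamma)k-6$.

\medskip\noindent\textbf{Case 1:} Every matching has size at most $(1-\gamma)k$. Suppose that $k+x$ triples cover all points. For each point, delete all but one of the triples containing it. This deletes at most $3x$ triples and leaves a matching, so $k-2x\le(1-\gamma)k$. Hence every cover has at least $(1+\gamma/2)k$ triples.

Let $\cP$ be feasible, let $X$ be a largest class, and put $t=n-|X|$. If $|X|<2k$, then $f_0(\cP)=n\ge4k$. Otherwise $X$ costs $\min\{t,2k\}$, and the other classes together cost at least as much. The set $V\setminus X$ contains all but at most one element of a basis of each matroid, so its triples cover all but at most three points. Thus $t+3\ge(1+\gamma/2)k$. Either way, $f_0(\cP)\ge(2+\gamma)k-6$, and we reject.

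\medskip\noindent\textbf{Case 2:} There is a perfect matching. Fix one, and form $R\subseteq V$ by choosing a uniformly random copy of each of its triples, independently. Let $b=\lfloor\varepsilon k\rfloor$, and let $f_R$ be the connectivity function of the matroid rank function
\[r_R(S)=\min\big\{|S\setminus R|+\min\{|S\cap R|,b\},\,2k\big\}.\]
Note that $r_R(V)=r_0(V)=2k$. The set $R$ is a basis of all three matroids. Making $k-1$ of its elements singletons gives a feasible partition of $f_R$-cost at most $k-1+b\le(1+\varepsilon)k$. So on input $f_R$, with probability at least $2/3$ the algorithm returns a feasible partition of $f_R$-cost at most
\[(2+\gamma/2)(1+\varepsilon)k\le(2+13\gamma/16)k<(2+\gamma)k-6.\]

Fix a set $S$ and a subset $S'\subseteq S$ of size $r_0(S)$. If $|S'\cap R|\le b$, then $r_R(S)=r_0(S)$. Any $b+1$ given elements lie in $R$ with probability at most $D^{-(b+1)}$, so
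\[\Pr[r_R(S)\ne r_0(S)]\le2^{2k}D^{-\varepsilon k}\le2^{-k}.\]
Now fix the random bits of the algorithm and consider its run on $f_0$, which does not depend on $R$. Apply the last bound to the queried sets, the returned classes, and their complements. There are polynomially many such sets. So with probability $1-o(1)$, the run on $f_R$ is identical and its output has the same cost under both functions. We therefore accept with probability at least $2/3-o(1)$.

\medskip
We have solved an NP-hard problem with one-sided error, so $\mathrm{NP}=\mathrm{RP}$. This proves the theorem with $\varepsilon_0=\gamma/2$.
\end{proof}

\section{Many Matroids}

\subsection{Symmetric Submodular Functions}

For the lower bound in Theorem~\ref{thm:many}, the ground set is the edge set of a graph. We need a cost function for which stars are cheap, while a subgraph of small maximum degree costs roughly its size, up to a cap. We use a truncation similar to the one in the matroid construction of Balcan and Harvey~\cite{BH}.

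\begin{lem}\label{lem:rank}
Let $G$ be an $(m-1)$-regular graph of girth greater than $m$, and let $V$ be its edge set. There is a monotone submodular function $r$ on $V$ with $r(\emptyset)=0$ and $r(V)\le m$, computable in time $n^{O(m)}$, such that
\begin{itemize}
\item[(a)] $r(S)\le3$ if the edges of $S$ have a common endpoint;
\item[(b)] $r(S)\ge\min\{m,2|S|/d\}$ if $d\ge2$ and every node is incident to at most $d$ edges of $S$.
\end{itemize}
\end{lem}
\begin{proof}
For a node set $J$, let $\Gamma(J)$ be the set of edges with an endpoint in $J$, and let $e(J)$ be the number of edges inside $J$. Put
\[g(S,J)=|S\cup\Gamma(J)|-(m-4)|J|=|S\setminus\Gamma(J)|+3|J|-e(J).\]
The first expression is a coverage function minus a modular function, so
\begin{equation}\label{eq:joint}
g(S,J)+g(S',J')\ge g(S\cup S',J\cup J')+g(S\cap S',J\cap J').
\end{equation}
If $|J|\le m$, then $J$ induces a forest, and the second expression gives
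\begin{equation}\label{eq:forest}
g(S,J)\ge|S\setminus\Gamma(J)|+2|J|.
\end{equation}
Define $r(S)=\min\{m,\,\min_{|J|\le m}g(S,J)\}$. This function is monotone, vanishes on $\emptyset$, and can be evaluated by enumerating $J$.

We check submodularity for $S$ and $S'$. If $r(S)=m$, then $r(S\cup S')=m$ and $r(S\cap S')\le r(S')$, as required. The case $r(S')=m$ is the same. Otherwise, by~\eqref{eq:forest}, the two values are attained by sets $J,J'$ of size less than $m/2$. Then $J\cup J'$ and $J\cap J'$ are admissible, and~\eqref{eq:joint} applies.

For (a), let $J$ consist of the common endpoint. For (b), note that $|S\cap\Gamma(J)|\le d|J|$, so the right-hand side of~\eqref{eq:forest} is at least $2|S|/d$.
\end{proof}

\begin{lem}\label{lem:girth}
For every $m\ge3$, there is a graph of girth greater than $m$ with a proper node coloring by $[m]$ in which the edges between any two colors form a perfect matching.
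\end{lem}
\begin{proof}
The complete graph $K_m$ has such a coloring. Given a graph with node set $U$ and edge set $E$, form a graph on $U\times\bF_2^E$ by joining $(u,x)$ to $(v,x+\chi_{uv})$ for all $uv\in E$ and all $x$, where $\chi_{uv}$ is the unit vector of $uv$. The new graph inherits the coloring property. Each of its cycles projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles. Repeating the construction proves the lemma.
\end{proof}

We reduce from \textsc{3Sat-5}, in which every clause has three distinct variables and every variable occurs in five clauses. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\gamma$ fraction of the clauses~\cite{Feige}.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
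For the algorithm, group the matroids into $\lceil q/2\rceil$ pairs, repeating one if $q$ is odd. Start from $\{V\}$. For each pair, compute the family of Line~2 of Algorithm~\ref{alg} and apply Lines~4--6 to the current partition. The optimum for a pair is at most $\opt$. By~\eqref{eq:lower} and Lemma~\ref{lem:twice}, each pair therefore adds at most $(2-2/k)\,\opt$ to the cost.

For the lower bound, let $m=\lfloor q/13\rfloor$. The graph of Lemma~\ref{lem:girth} has constant size. Take disjoint copies of this graph and disjoint copies of the given formula so that the resulting graph $G$ has $N$ nodes of each color and the resulting formula has $N/2$ variables. The formula then has $N$ literals and $5N/6$ clauses. Let $V$ be the edge set of $G$, and let $f$ be the connectivity function of the function $r$ from Lemma~\ref{lem:rank}.

For each pair of colors $i<j$, identify the matching $E_{ij}$ between them with the set of literals. Color $i$ \emph{owns} the subsets of $E_{ij}$ that correspond to clauses, and color $j$ owns those that correspond to pairs $\{x,\bar x\}$. A clause meets at most $12$ other clauses, so the sets owned by one color can be divided into at most $13$ families of disjoint sets. Each family forms the blocks of a partition matroid, which we call a matroid of that color. In total there are at most $13m\le q$ matroids.

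\medskip\noindent\textbf{Case 1:} The formula has a satisfying assignment. Label an edge of $E_{ij}$ by $i$ if its literal is true and by $j$ otherwise. Every set owned by a color contains an edge labeled by that color. So every matroid of color $i$ has a basis consisting of edges labeled $i$.

Create a class for each node of $G$, and put each edge into the class of the endpoint whose color differs from its label. Discard the empty classes. Within a class, the edges are labeled by the colors of their other endpoints, and these are distinct. Hence the partition is feasible. By Lemma~\ref{lem:rank}(a), its cost is at most $3mN$.

\medskip\noindent\textbf{Case 2:} Every assignment falsifies at least $5\gamma N/6$ clauses. Let $\cP$ be feasible, and fix a separated basis of each matroid. An edge \emph{serves} color $i$ if it belongs to the fixed basis of a matroid of color $i$. Call an edge \emph{double} if it serves the colors of both endpoints.

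Fix $i<j$. For every variable, one of its two literals in $E_{ij}$ serves $j$. Pick such a literal and set it to false. In this assignment, every false literal serves $j$. Every clause contains a literal serving $i$, so every falsified clause contains a double edge. A literal occurs in at most five clauses, so $E_{ij}$ has at least $\gamma N/6$ double edges.

A class $X$ contains at most $13$ edges serving any one color. Thus it has at most $13$ double edges at each node, and the number $t_X$ of its double edges is at most $13m/2$. Lemma~\ref{lem:rank}(b) and monotonicity give $r(X)\ge2t_X/13$. Adding the classes one at a time and using submodularity shows that $\sum_{X\in\cP}(r(V)-r(V\setminus X))\le r(V)\le m$. Consequently,
\[f(\cP)\ge\sum_{X\in\cP}r(X)-m\ge\frac{2}{13}\binom m2\frac{\gamma N}{6}-m=\frac{\gamma m(m-1)N}{78}-m.\]

The optima in the two cases differ by a factor of at least $\gamma(m-1)/234-1/3=\Omega(q)$. For fixed $q$, the instance can be built and its oracles evaluated in polynomial time, which completes the proof.
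\end{proof}

\begin{remark}
The same proof applies to the monotone function $r$ itself. For monotone submodular costs, one can make singletons of the elements of a cheapest basis of each matroid, at cost at most $\opt$ per matroid. The remaining class costs at most $f(V)\le\opt$. So the best factor is $\Theta(q)$ in the monotone case too.
\end{remark}

\subsection{Graph Cut Functions}

We use the following theorem of Wolsey~\cite{Wolsey}. Let $\Phi$ be an integer-valued monotone submodular function on a set with nonnegative weights, such that $\Phi(\emptyset)=0$ and $\Phi$ is at most $q$ on singletons. Then the greedy algorithm finds a maximizer of $\Phi$ whose weight is at most $H_q$ times the minimum weight of a maximizer.

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
Let $\rho_j$ be the rank function of $\hM_j$. Apply Wolsey's theorem to $\Phi=\rho_1+\dots+\rho_q$ on $\cC_q$ with weights $d_w$. An optimal partition is a common spanning family, so by Corollary~\ref{cor:family} we obtain a common spanning family $\cF$ with $\sum_{S\in\cF}d_w(S)\le H_q\,\opt$.

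Let $\cP$ be the partition in which two vertices share a class if and only if they lie in the same members of $\cF$. Every member of $\cF$ is a sum of classes, so $\cP$ is feasible by Lemma~\ref{lem:matroid}. Every edge between two classes leaves some member of $\cF$. Hence
\[\sum_{X\in\cP}d_w(X)\le2\sum_{S\in\cF}d_w(S)\le2H_q\,\opt.\]

For the lower bound, we adapt the star construction of~\cite{NR}. Chleb\'ik and Chleb\'ikov\'a~\cite{CC} proved that for every sufficiently large fixed $d$, minimum dominating set in graphs of maximum degree $d$ is NP-hard to approximate within $\ln d-O(\ln\ln d)$. Take such a graph with $d=\lfloor\sqrt{q-1}\rfloor$. Color its vertices greedily with at most $d^2+1\le q$ colors so that vertices of the same color have disjoint closed neighborhoods.

Form a star with unit weights, with a new center $o$ and with these vertices as leaves. Let the blocks of the partition matroid $\cM_j$ be $\{o\}$ and the closed neighborhoods of the vertices of color $j$. In a feasible partition, the leaves outside the class of $o$ form a dominating set, and the cost is twice their number. Conversely, making singletons of the vertices of a dominating set gives a feasible partition. The reduction thus preserves approximation factors, and $\ln d-O(\ln\ln d)=(1/2-o(1))\ln q$.
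\end{proof}

\end{document}
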